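\documentclass[aps,pra,tightenlines]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The cost of compressive process tomography with nonadaptive local operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressive process tomography aims to reconstruct a nearly sparse process
matrix from local preparations and measurements that are all chosen in advance.
We determine the worst-case number of runs this takes, up to constant factors in
the exponent, for $n$-qubit processes expanded in the Pauli basis and used once
per run. With single-qubit operations, the standard compressive-sensing error
bound at sparsity $s$ and additive error $1/\sqrt s$ costs
$\exp[\Theta(\sqrt{n\log s})]$ runs, for $s$ between a constant and $e^n$.
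Estimating all matrix elements to accuracy $\eps\in[e^{-n},1/9]$ costs
$\exp[\Theta(\sqrt{n\log(1/\eps)})]$ runs. The lower bounds allow local ancillas
and feed-forward within a run, while the upper bounds use only Pauli eigenstates
and Pauli measurements. Entanglement inside fixed blocks of constant size leaves
these laws unchanged. If ancilla-assisted blocks can be regrouped between runs,
pairs already reduce the power of $n$ in the exponent from $1/2$ to $1/3$, and no
constant block size gives a smaller power.
\end{abstract}

\maketitle

The errors of a quantum device must be identified before they can be removed,
and its coherent errors are recorded in the off-diagonal elements of its process
matrix. For $n$ qubits this matrix has $16^n$ elements, so complete \emph{quantum
process tomography} is feasible only for very small systems. Shabani
\emph{et al.}~\cite{Shabani}, building on Ref.~\cite{Kosut}, proposed to exploit
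the near sparsity of the matrix of a well-built device. They argued that $O(sn)$
random configurations, made of single-qubit preparations and measurements,
recover a process to within an error set by its best $s$-sparse approximation.
The method performs well on small photonic and superconducting gates
\cite{Shabani,Rodionov}. Each configuration, however, must be repeated until its
statistics are precise enough, and the duration of an experiment depends on the
total number of \emph{runs}.

Here we find that number for the best possible scheme of this kind. At fixed
sparsity and accuracy it is $\exp[\Theta(\sqrt n)]$. Thus no choice of local
configurations made in advance, and no decoder, achieves the guarantee of
Ref.~\cite{Shabani} in polynomially many runs. On the other hand, recording one
few-body observable per run costs $\Omega(2^n)$ runs, so that approach can be
improved greatly with the same single-qubit operations. We also determine how
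much is gained by entangling small groups of qubits.

Several neighbouring problems are understood. Guarantees based on low Kraus rank
\cite{FGLE,Kliesch} or on uniformly random local Pauli settings \cite{PLS} have
costs exponential in $n$. Flammia and O'Donnell \cite{FO} estimate the whole
\emph{diagonal} of the process matrix from $O(\eps^{-2}\log(n/\eps))$ nonadaptive
single-qubit runs. Off-diagonal elements are cheap if they are named before the
experiment \cite{Bendersky,FL}. Lee, Jiang and Sharma \cite{LJS} use this
principle to learn sparse states with \emph{adaptive} single-qubit measurements.
With measurements entangled across the whole register, $O(n/\eps^2)$ nonadaptive
runs give all elements of a density matrix \cite{MD,HKP}, and hence, with ancillas
\cite{Altepeter}, of a process matrix. Superpolynomial lower bounds for
nonadaptive measurements are known for other tasks, in which a basis or an
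observable is hidden \cite{Arulandu,Goldar1,Goldar2}. For the tasks below, where
the basis is known, we are aware of no earlier subexponential upper bound or
superpolynomial lower bound for general nonadaptive single-qubit schemes.

We expand a trace-preserving process in Pauli strings,
\begin{equation}
\mathcal S(\rho)=\sum_{a,a'}\chi_{aa'}\,\sigma_a\rho\,\sigma_{a'},
\qquad \chi\ge0,\quad \Tr\chi=1 .
\end{equation}
An ideal quantum memory has the single nonzero element $\chi_{00}=1$. The
\emph{compressive guarantee} of Ref.~\cite{Shabani} asks for an estimate
$\chi^\star$ with
\begin{equation}\label{eq:cs}
\|\chi^\star-\chi\|_2\le\frac{C_1}{\sqrt s}\,\|\chi-\chi(s)\|_1+\eps ,
\end{equation}
where $\chi(s)$ keeps the $s$ largest elements of $\chi$ and all norms are
entrywise. We also consider the \emph{elementwise guarantee}
\begin{equation}\label{eq:max}
\|\chi^\star-\chi\|_\infty\le\eps .
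\end{equation}
A scheme achieves a guarantee if, for every process, the inequality holds with
probability at least $2/3$.

A run prepares a state, applies $\mathcal S$ once and makes a measurement. The
state and the measurement form a \emph{configuration}. It is \emph{local} to a
partition of the qubits into blocks if the state and all measurement operators
are fully separable across the blocks. Each block may have its own ancillas.
This definition includes classical feed-forward between blocks during a run. A
scheme is \emph{nonadaptive} if all its configurations and partitions are chosen,
possibly at random, before any data are taken. Table~\ref{tab} lists three
settings, each with a size parameter $M$ and an exponent $\Lambda$. Let
$N_{\rm cs}$ and $N_{\rm el}$ be the least numbers of runs with which a nonadaptive
scheme achieves (\ref{eq:cs}) and (\ref{eq:max}).

\begin{table}[h]
\begin{tabular}{c|l|c|c}
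 & Partition used in each run & $M$ & $\Lambda(L)$\\ \hline\hline
I & single qubits & $n$ & $(ML)^{1/2}$\\
II & one fixed partition & number of blocks & $(ML)^{1/2}$\\
III & any blocks of at most $b$ qubits, $2\le b\le n$ & $n/b$ & $M^{1/3}L^{2/3}$
\end{tabular}
\caption{The three settings. In setting III the partition may change from run to run.}
\label{tab}
\end{table}

\noindent\textbf{Theorem.}
\emph{There are absolute constants $c,C>0$ such that the following hold in each
setting.}

\emph{(a) For $e^{-M}\le\eps\le1/9$ and $\Lambda=\Lambda(\ln(1/\eps))$,}
\begin{equation}
c\,e^{c\Lambda}\le N_{\rm el}\le Cn^4e^{C\Lambda}.
\end{equation}

\emph{(b) For $C_1\ge2$, $\max\{9,2C_1+1\}^4\le s\le e^M$, $0<\eps\le1/\sqrt s$ and
$\Lambda=\Lambda(\ln s)$,}
\begin{equation}
c\max\{e^{c\Lambda},\eps^{-2}\}\le N_{\rm cs}\le Cn^4e^{C\Lambda}\eps^{-2}.
\end{equation}
\emph{In setting I the upper bounds need only Pauli eigenstates and single-qubit
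Pauli measurements, without ancillas or feed-forward. For every $\eta\in(0,1]$,
the lower bounds $c\,e^{c\Lambda}$ survive the promise $\chi_{00}\ge1-\eta$ if the
term $\eps$ in (\ref{eq:cs}) and (\ref{eq:max}) is replaced by $\eta\eps$.}
\medskip

In setting I the factor $n^4$ is absorbed in the exponential, so for large $n$
\begin{equation}
\ln N_{\rm cs}=\Theta\big(\sqrt{n\ln s}+\ln(1/\eps)\big).
\end{equation}
The obstruction is present arbitrarily close to an ideal device. Take any
nonadaptive single-qubit scheme with fewer than $2^{\sqrt n/12}/3$ runs. We
construct two processes of fidelity at least $1-\eta$ that it cannot distinguish
with probability $2/3$, although an element of modulus at least $\eta/6$ has
opposite signs in them. Settings I and II also cover the gate-adapted basis
$\{U\sigma_a\}$ when $U$ factorizes over the blocks, because $U^{-1}$ can be absorbed
in the measurement. A layer of controlled-phase gates is an example.

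These statements concern runs, and do not by themselves exclude a small number
of configurations with exact data. The restricted-isometry argument of
Ref.~\cite{Shabani} treats the bounds on the rows of the measurement matrix as
constants and lets the observables be rescaled, which also rescales the shot
noise. The theorem shows that the resulting statistical cost cannot be
polynomial. Without ancillas, and with a bounded number of outcomes per run, the
cost is exponential already for $4$-sparse unitaries (Appendix~\ref{app:few}).

Nonadaptivity is essential. In a first round, the method of Ref.~\cite{FO} finds
the labels with $\chi_{aa}\ge\eps^2$. By positivity, all elements outside the
corresponding submatrix are smaller than $\eps$. A second round can measure the
remaining elements one at a time (Appendix~\ref{app:single}). This combination of
known ideas achieves (\ref{eq:max}) with $\mathrm{poly}(1/\eps)\log n$ single-qubit
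runs.

The lower bound, proved in Appendix~\ref{app:lower}, comes from complementarity.
An element $\chi_{aa'}$ describes interference between two Pauli errors. Where
$\sigma_a$ and $\sigma_{a'}$ differ, a measurement must avoid revealing which error
occurred. Where they agree, it must reveal enough to separate this element from
others with the same product $\sigma_a\sigma_{a'}$ up to phase. A nonadaptive scheme
does not know which qubits are of which kind. We add many small elements that
cancel the signal of a large one unless about $\sqrt n$ qubits are examined
together. Examining so many destroys the interference, except with probability
$\exp[-\Omega(\sqrt n)]$.

A simple protocol matches this bound. Prepare each qubit in a random Pauli
eigenstate. With a small probability $p$ measure it in the preparation basis, and
otherwise in one of the other two Pauli bases. Loss of interference then costs a
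factor $e^{O(pn)}$, while separating the elements to accuracy $e^{-L}$ costs
$e^{O(L/p)}$. The two balance at $p=\sqrt{L/n}$. Weighted averages of the outcomes
give a vector $y\approx\Phi\chi$, where the known matrix $\Phi$ is entrywise close to
the identity. We then solve
\begin{equation}\label{eq:l1}
\text{minimize }\|\chi'\|_1\text{ over process matrices with }
\|y-\Phi\chi'\|_\infty\le\tau .
\end{equation}
Appendices~\ref{app:perf}--\ref{app:single} prove that the solution satisfies
(\ref{eq:cs}) with $C_1=2$.

Regrouping helps for a different reason. A joint measurement on two qubits can
separate the elements on one of them without losing interference, provided the
two errors differ on the other. If they differ on $w$ qubits, random pairing
examines a fraction of about $w/n$ of the register in this way, and the cost is
$e^{O(Ln/w)}$. For small $w$, unpaired measurements cost only $e^{O(\sqrt{wL})}$. The
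worst case, $w=n^{2/3}L^{1/3}$, gives the cube root (Appendix~\ref{app:blocks}).
The matching lower bound hides the hard process on about that many randomly
placed qubits. At fixed accuracy, polynomial cost therefore first becomes
possible at block size of order $n/\log^2n$ with fixed blocks, and $n/\log^3n$
with regrouping. Parts (a) and (b) also hold for the computational-basis elements
of an $n$-qubit density matrix, with the same proofs.

Our bounds are asymptotic and have no bearing on the two-qubit experiment of
Ref.~\cite{Shabani}. The processes behind the exponent $\Lambda$ have long tails of
small elements, so stronger promises, such as exact sparsity or rapid decay, may
lower the cost. The protocols assume ideal preparation and readout, and we have
not bounded the classical processing time. It remains open to find the sharp
constants in the exponents, and to decide whether several uses of the process
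within one run change the powers $1/2$ and $1/3$.

\appendix

\section{Norms and conventions}

We write $\|\chi\|_1=\sum|\chi_{aa'}|$, $\|\chi\|_2^2=\sum|\chi_{aa'}|^2$ and
$\|\chi\|_\infty=\max|\chi_{aa'}|$. The process matrix of Ref.~\cite{Shabani} is $2^n$
times ours. Pauli labels lie in $G^n$ with $G=\mathbb F_2^2$, so that
$\sigma_a\sigma_{a'}$ equals $\sigma_{a+a'}$ up to a phase. The weight $|a|$ counts the
qubits with $a_j\ne0$, and $[\,\cdot\,]$ is the indicator of a statement.
Positivity and the Cauchy--Schwarz inequality give, for all $t,d\in G^n$,
\begin{equation}\label{eq:slice}
\sum_{u\in G^n}|\chi_{t+u,t+u+d}|\le\Tr\chi=1 .
\end{equation}

Consider an input $\rho$ and measurement operators $\Pi_\omega$. We take the outcome
set to be finite; otherwise sums become integrals. Outcome $\omega$ has probability
$\Tr(E_\omega\chi)$, where $(E_\omega)_{a'a}=\Tr(\Pi_\omega\sigma_a\rho\,\sigma_{a'})$. This
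matrix is positive semidefinite, and it is a tensor product whenever $\rho$ and
$\Pi_\omega$ are. For a local configuration, each $E_\omega$ is therefore a sum of terms
$\ket v\bra v$ with $v$ a product vector across the blocks. Summing over the terms
of all outcomes gives
\begin{equation}\label{eq:norm}
\sum_v|v(a)|^2=1\qquad\text{for every }a\in G^n ,
\end{equation}
because $\chi=\ket a\bra a$ is a valid process.

\section{Lower bounds from a complementarity inequality}\label{app:lower}

Nisan and Szegedy \cite{NS} proved that a real polynomial which differs from the
OR function by less than $1/3$ everywhere on $\{0,1\}^{m_0}$ has degree at least
$\sqrt{m_0/6}$. The indicator of the origin is thus at uniform distance at least
$1/3$ from the polynomials of smaller degree. By linear programming duality there
is a real function $f_0$, orthogonal to those polynomials, with $\|f_0\|_1=1$ and
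$f_0(0)\ge1/3$. For an integer $\ell\ge1$ put $f=f_0^{\otimes\ell}$, $m=\ell m_0$ and
$k=\ell\sqrt{m_0/6}$. A monomial of degree below $k$ has degree below $\sqrt{m_0/6}$
in one of the $\ell$ factors, so
\begin{equation}\label{eq:dual}
\|f\|_1=1,\qquad f(0)\ge3^{-\ell},\qquad
\sum_{u\in\{0,1\}^m}f(u)P(u)=0\quad\text{if }\deg P<k .
\end{equation}
This is a dual form of the small-error degree bound of Ref.~\cite{BCWZ}.

Take $m$ disjoint triples of qubits and call these qubits \emph{active}. In
triple $i$ choose a \emph{marker} $j_i$ uniformly, and call the other two qubits
\emph{carriers}. Choose $r\in\{0,1\}^m$ uniformly. All these choices are
independent. Let $Z_u=\prod_iZ_{j_i}^{u_i}$, and let $Z_{\rm car}$ be the product of $Z$
over all carriers. The process $\chi^\pm$ applies, with probability $|f(u+r)|$, the
unitary
\[
Z_u\,\frac{I\pm i\,\mathrm{sgn}f(u+r)\,Z_{\rm car}}{\sqrt2}.
\]
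Write $\ket{u,0}$ and $\ket{u,1}$ for the labels of $Z_u$ and $Z_uZ_{\rm car}$. Then
\begin{equation}\label{eq:delta}
\Delta=\chi^+-\chi^-=i\sum_uf(u+r)\big(\ket{u,1}\bra{u,0}-\ket{u,0}\bra{u,1}\big).
\end{equation}
In particular $\|\Delta\|_\infty\ge3^{-\ell}$. Also $\|\chi^\pm\|_1=2$.

\medskip\noindent\textbf{Complementarity inequality.}
\emph{Fix the triples, a partition, and a configuration local to it. Call a
triple clean if each of its qubits is the only active qubit in its block, and let
$q$ be the number of other triples. The total variation distance $T$ between the
outcome distributions of $\chi^+$ and $\chi^-$ satisfies}
\begin{equation}\label{eq:comp}
\Ex\,T\le2^{(q-k)/2},
\end{equation}
\emph{where the expectation is over the markers and $r$.}

\medskip\noindent\emph{Proof.}
Split $u=(u',u'')$ and $r=(r',r'')$, with double primes for the clean triples.
Condition on $r'$ and on the markers of the other triples. By the triangle
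inequality, $2T\le\sum_v|\bra v\Delta\ket v|$.

Restrict each $v$ to labels that are $I$ or $Z$ on active qubits and $I$ elsewhere,
and discard $v$ if the restriction is zero. The restriction factorizes as
$\tilde v\otimes\bigotimes_jv_j$. Here $j$ runs over the qubits of the clean triples,
$v_j\in\mathbb C^2$, and $\tilde v$ belongs to the other triples (it is a scalar if
$q=0$). Moving scalars into $\tilde v$, we may assume
\[
|v_j(0)|^2=1+\beta_j,\qquad |v_j(1)|^2=1-\beta_j,\qquad
|v_j(0)v_j(1)|=\sqrt{1-\beta_j^2}.
\]
The last identity is the familiar relation between path predictability and
fringe visibility \cite{GY}. Averaging (\ref{eq:norm}) over the labels of the clean
triples shows that $\sum_v|\tilde v(a)|^2=1$ for every argument $a$ of $\tilde v$.

Let $F_{u'}=f(u'+r',\cdot)$ and $\varphi(u')=\|F_{u'}\|_1$, so that
$\sum_{u'}\varphi(u')=1$. Equation~(\ref{eq:delta}) gives
\begin{equation}\label{eq:amp}
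|\bra v\Delta\ket v|\le2\sum_{u'}|\tilde v(u',0)\,\tilde v(u',1)|\;|J_{u'}|\,\mathcal V ,
\end{equation}
where $\mathcal V$ is the product of $\sqrt{1-\beta_j^2}$ over the carriers of the clean
triples, and
\[
J_{u'}=\sum_{u''}F_{u'}(u''+r'')\prod_{i\ \rm clean}\big(1+(-1)^{u_i}\beta_{j_i}\big)
=\sum_S\widehat F_{u'}(S)\prod_{i\in S}(-1)^{r_i}\beta_{j_i}.
\]
Here $S$ runs over sets of clean triples and
$\widehat F(S)=\sum_{u''}F(u'')\prod_{i\in S}(-1)^{u_i}$. We have
$|\widehat F_{u'}(S)|\le\varphi(u')$. The indicator of a value of $u'$ is a polynomial of
degree $q$, so (\ref{eq:dual}) gives $\widehat F_{u'}(S)=0$ for $|S|<k-q$. Hence
$\widehat F_{u'}(S)^2\le\varphi(u')^2\,2^{|S|+q-k}$ for all $S$. By Parseval's identity,
\[
\Ex_{r''}J_{u'}^2\le\varphi(u')^2\,2^{q-k}\prod_{i\ \rm clean}(1+2\beta_{j_i}^2).
\]

Multiply by $\mathcal V^2$ and average over the markers. A clean triple whose values
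of $\beta_j^2$ are $x_1,x_2,x_3$ contributes the factor
\[
\frac13\sum_{j=1}^3(1+2x_j)\prod_{l\ne j}(1-x_l)
=\prod_l(1-x_l)+\sum_jx_j\prod_{l\ne j}(1-x_l)\le1 ,
\]
since the middle expression is the probability that at most one of three
independent events occurs. Thus $\Ex|J_{u'}|\mathcal V\le\varphi(u')2^{(q-k)/2}$.
Substituting in (\ref{eq:amp}),
\[
2\,\Ex\,T\le2^{(q-k)/2}\sum_{u'}\varphi(u')\sum_v
\big(|\tilde v(u',0)|^2+|\tilde v(u',1)|^2\big)=2\cdot2^{(q-k)/2}.\qquad\square
\]

Suppose that a nonadaptive scheme with $N$ runs distinguishes $\chi^+$ from $\chi^-$
with probability $2/3$, for every choice of triples, markers and $r$. The two
distributions of its full record are then at distance at least $1/3$. Given the
random choices of the scheme the runs are independent, so this distance is at
most the expected sum of the single-run distances. Averaging over the hard
processes gives
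\begin{equation}\label{eq:lecam}
\tfrac13\le N\,2^{-k/2}\max\Ex\,2^{q/2},
\end{equation}
where the maximum is over the allowed partitions and the expectation is over the
placement of the triples.

\emph{Settings I and II.} Let $\ell\le M/3$ and $m_0=\lfloor M/(3\ell)\rfloor\ge M/(6\ell)$.
Place the $3m$ active qubits in different blocks. Then $q=0$ and
$k\ge\sqrt{M\ell}/6$, so
\begin{equation}\label{eq:low1}
N\ge\tfrac13\,2^{\sqrt{M\ell}/12}.
\end{equation}

\emph{Setting III.} Let $\ell\le M/300$ and $m_0=\lfloor(M/(300\ell))^{2/3}\rfloor$. Then
$m\le M/300$, so $3m\le n/2$. Place the active qubits one at a time, uniformly and
without replacement. Call a placement a collision if its block already contains
an active qubit. Given the earlier placements, this has probability at most
$3mb/(n/2)=6m/M$. Since $q$ is at most twice the number of collisions,
\[
\Ex\,2^{q/2}\le(1+6m/M)^{3m}\le e^{18m^2/M}\le e^{0.06\,\ell\sqrt{m_0}} .
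\]
Moreover $2^{-k/2}\le e^{-0.14\,\ell\sqrt{m_0}}$ and
$\sqrt{m_0}\ge(M/(300\ell))^{1/3}/\sqrt2$. Therefore (\ref{eq:lecam}) gives
\begin{equation}\label{eq:low2}
N\ge\tfrac13\exp\big(M^{1/3}\ell^{2/3}/120\big).
\end{equation}

We now deduce the lower bounds of the theorem. If $M<300$, then $\Lambda<300$, and the
bound $c\,e^{c\Lambda}$ follows from $N\ge1$ for small $c$. Otherwise, for part (a), take
\[
\ell=\min\{\lfloor\log_3(1/(3\eps))\rfloor,\lfloor M/300\rfloor\}\ge\ln(1/\eps)/600 .
\]
Then $\|\Delta\|_\infty>2\eps$, so an estimate obeying (\ref{eq:max}) distinguishes each
pair, and (\ref{eq:low1}) or (\ref{eq:low2}) applies.

For part (b), recall that $\|\chi^\pm\|_1=2$. On these processes (\ref{eq:cs}) gives
elementwise error at most $(2C_1+1)/\sqrt s\le s^{-1/4}\le1/9$, so the preceding
argument applies with $s^{-1/4}$ in place of $\eps$. The guarantee also separates
the two $2$-sparse processes that apply $Z_1$ with probability $1/2\pm2\eps$ and
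otherwise do nothing. A run on either can be simulated from one toss of the
corresponding coin, so $\Omega(\eps^{-2})$ runs are needed.

Finally, replace $\chi^\pm$ by $(1-\eta)\ket0\bra0+\eta\chi^\pm$. This multiplies $\Delta$ and
$T$ by $\eta$ and makes $\|\chi-\chi(s)\|_1\le2\eta$. The same arguments prove the last
sentence of the theorem. Taking $\ell=1$ in (\ref{eq:low1}) gives the example in the
main text.

\section{Performance of the reconstruction}\label{app:perf}

Fix an element $\chi_{t,t+d}$. Let $W$ be a complex random variable computed from
one run of a random configuration. We say that $W$ has \emph{kernel} $K$ and
\emph{cost} $V$ if, for every process,
\begin{equation}\label{eq:kernel}
\Ex\,W=\sum_{u\in G^n}K(u)\,\chi_{t+u,t+u+d},\qquad \Ex|W|^2\le V .
\end{equation}
It has \emph{bias} $\delta$ if $|K(u)-[u=0]|\le\delta$ for all $u$.
Appendices~\ref{app:single} and \ref{app:blocks} prove the following statement.

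\medskip\noindent\textbf{Single-run estimators.}
\emph{Let $0<\delta\le1/2$ and $L=\ln(2/\delta)$. In each setting there are at most two
distributions over allowed configurations such that every element has, under one
of them, an estimator of bias $\delta$ and cost $V=O(n^3)e^{O(\Lambda(L))}$.}
\medskip

For each distribution, take $O(n)$ batches of $O(V/\tau^2)$ runs. For each element,
take the median of the batch means, separately for real and imaginary parts.
Chebyshev's and Hoeffding's inequalities and a union bound over the $16^n$
elements show that the resulting vector obeys $\|y-\Phi\chi\|_\infty\le\tau$ with
probability at least $2/3$. Here $\Phi$ is the linear map given by
(\ref{eq:kernel}), and all entries of $\Phi-I$ have modulus at most $\delta$. Assume that
this event occurs.

By (\ref{eq:slice}), $\|y-\chi\|_\infty\le\tau+\delta$. Choosing $\tau=\delta=\eps/2$ gives
(\ref{eq:max}).

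For (\ref{eq:cs}) choose $\delta=1/(4s)$ and $\tau=\eps/(8\sqrt s)$. We use the usual
argument for incoherent measurements \cite{DET}. Let $\chi^\star$ solve (\ref{eq:l1}),
and put $h=\chi^\star-\chi$ and $\varrho=\|\chi-\chi(s)\|_1$. Since $\chi$ is feasible,
\[
\|h\|_\infty\le\|\Phi h\|_\infty+\delta\|h\|_1\le2\tau+\|h\|_1/(4s).
\]
If $S$ is the support of $\chi(s)$, then $\|\chi^\star\|_1\le\|\chi\|_1$ implies
$\|h_{S^c}\|_1\le\|h_S\|_1+2\varrho$, and so $\|h\|_1\le2s\|h\|_\infty+2\varrho$. Together these
give $\|h\|_1\le8s\tau+4\varrho$ and $\|h\|_\infty\le4\tau+\varrho/s$. Hence
\[
\|h\|_2\le\sqrt{\|h\|_1\|h\|_\infty}\le2\sqrt s\,(4\tau+\varrho/s)=2\varrho/\sqrt s+\eps .
\]
The number of runs is $O(nV/\tau^2)$. Since $L\le\Lambda(L)$ for $L\le M$, the factor
$\eps^{-2}$ in (a) and the factor $s$ in (b) are absorbed in $e^{C\Lambda}$. This gives
the upper bounds of the theorem.

\section{Extrapolation from a short interval}\label{app:extra}

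Our estimators have kernels that depend on a parameter $x$. They are cheap near
$x=1$ and exact at $x=0$. Passing from one to the other is the method of lossy
population recovery \cite{MS,DOS,PSW}; population recovery was first applied to
Pauli errors in Ref.~\cite{FO}. The following explicit formula is a version of an
estimate of Borwein, Erd\'elyi and K\'os \cite{BEK}.

\medskip\noindent\textbf{Extrapolation formula.}
\emph{Let $0<p\le1/2$, $L>0$ and $k=\lceil2L/p\rceil$. There are points
$x_0,\dots,x_k\in[1-p,1]$ and real weights $\alpha_i$ such that}
\begin{equation}\label{eq:extra}
\sum_i|\alpha_i|\le22^k,\qquad
\Big|\sum_i\alpha_ix_i^h-[h=0]\Big|\le e^{-L}\quad(h=0,1,2,\dots).
\end{equation}

\noindent\emph{Proof.}
Put $x_i=1-p/2-ip/(2k)$ and $\mathcal B(z)=\prod_i(z-x_i)/(1-x_iz)$. Then
$|\mathcal B|=1$ on the unit circle and $|\mathcal B(0)|\le e^{-pk/2}\le e^{-L}$. Let
$\alpha_i=-\mathcal B(0)/(x_i\mathcal B'(x_i))$. By the residue theorem, the mean of
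$z^h\mathcal B(0)/\mathcal B(z)$ over the unit circle is $[h=0]-\sum_i\alpha_ix_i^h$. This
proves the second inequality. For the first, $1-x_ix_j\le2p$ gives
\[
|\alpha_i|\le\prod_{j\ne i}\frac{1-x_ix_j}{|x_i-x_j|}\le\frac{(4k)^k}{i!\,(k-i)!},
\qquad\sum_i|\alpha_i|\le\frac{(8k)^k}{k!}\le(8e)^k\le22^k.\qquad\square
\]

Suppose that one run yields variables $W(x)$, $x\in[1-p,1]$, with cost $V_0$ and
kernels $\kappa(u)x^{h(u)}$, where $h(u)$ is a nonnegative integer. Suppose that
$|\kappa|\le1$, $\kappa(0)=1$, $h(0)=0$, and that every $u\ne0$ has $\kappa(u)=0$ or $h(u)\ge1$.
By (\ref{eq:extra}) and Minkowski's inequality,
\begin{equation}\label{eq:combine}
\textstyle\sum_i\alpha_iW(x_i)\text{ has bias }e^{-L}\text{ and cost }22^{2k}V_0 .
\end{equation}

\section{The single-qubit protocol}\label{app:single}

Fix $0<p\le1/2$. Independently for each qubit, choose a pair $(A,B)$ of nonzero
labels. With probability $p$ it is uniform among the three equal pairs, and
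otherwise it is uniform among the six unequal pairs. Prepare
$\rho_\xi=(I+\xi\sigma_A)/2$ with a uniform sign $\xi$. Measure $\sigma_B$, with outcome
$\zeta=\pm1$ and projectors $\Pi_\zeta$.

For a function $W_j$ of the data of qubit $j$, define its \emph{response} as
\[
\mathcal R_j(a,a')=\Ex_{A,B,\xi}\sum_\zeta W_j\Tr(\Pi_\zeta\sigma_a\rho_\xi\sigma_{a'}),
\qquad a,a'\in G .
\]
Independence of the settings gives
$\Ex\prod_jW_j=\sum_{a,a'}\chi_{aa'}\prod_j\mathcal R_j(a_j,a_j')$. We may thus work with one
qubit, and write $t,d,u\in G$ for the components on that qubit.

We select a label $g\in\{0,A\}$ with $g+d\in\{0,B\}$, as follows.
\begin{itemize}
\item If $d=0$, take $g=A$ when $A=B$, and $g=0$ otherwise. The distribution of $g$
is $\pi(0)=1-p$ and $\pi(g)=p/3$ for $g\ne0$. Put $\gamma=1$.
\item If $d\ne0$ and $A=B$, set $W_j=0$. If $d\ne0$ and $A\ne B$, then $A,B$ form a basis
of $G$ and there is exactly one such $g$. Its conditional distribution is
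$\pi(0)=\pi(d)=1/3$, with $1/6$ for each of the other two labels. Put $\gamma=1-p$.
\end{itemize}

Let $Y=\xi^{[g\ne0]}\zeta^{[g+d\ne0]}$. Given $A$ and $B$, its response is
\[
R_g(a,a')=\tfrac12\Tr(\sigma_{g+d}\,\sigma_a\sigma_g\sigma_{a'}),
\]
which has modulus one if $a'=a+d$ and vanishes otherwise. Write
$\sigma_g\sigma_u\sigma_g=\langle u,g\rangle\sigma_u$ with $\langle u,g\rangle=\pm1$. Since
$\sigma_{g+d}$ is a multiple of $\sigma_d\sigma_g$,
\[
\frac{R_g(t+u,t+u+d)}{R_g(t,t+d)}=\langle u,g\rangle\,\theta(u),\qquad
\theta(u)=\frac{\Tr(\sigma_d\sigma_{t+u}\sigma_{t+u+d})}{\Tr(\sigma_d\sigma_t\sigma_{t+d})}.
\]
The phase $\theta(u)$ does not depend on $g$, and $\theta(0)=1$. Whenever $g$ has been
selected, define
\begin{equation}
W_j(x)=\Big(x+\frac{1-x}{4\pi(g)}\Big)\frac{Y}{\gamma\,R_g(t,t+d)} .
\end{equation}
Its response at $(t+u,t+u+d)$ is
\[
\theta(u)\sum_g\Big(x\pi(g)+\frac{1-x}4\Big)\langle u,g\rangle=
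\begin{cases}1,&u=0,\\ x\,\theta(u)\sum_g\pi(g)\langle u,g\rangle,&u\ne0.\end{cases}
\]
Returning to $n$ qubits, $W(x)=\prod_jW_j(x)$ therefore has a kernel
$\kappa(u)x^{|u|}$ with $|\kappa|\le1$ and $\kappa(0)=1$.

The modulus $|W_j|$ depends only on $(A,B)$, so $\Ex|W(x)|^2$ is the product of the
factors
\[
\Ex|W_j(x)|^2=\frac1\gamma\Big[1+(1-x)^2\Big(\sum_g\frac1{16\pi(g)}-1\Big)\Big].
\]
The sum is at most $1/p$ if $d_j=0$, and it equals $9/8$ otherwise. For
$x\in[1-p,1]$ the factor is at most $1+p$ or $(1+p^2/8)/(1-p)$, respectively. Both
are below $e^{2p}$.

If $L\le n/4$, take $p=\sqrt{L/n}$. Then (\ref{eq:combine}) gives bias $e^{-L}$ and cost
$22^{2k}e^{2pn}=e^{O(\sqrt{nL})}$. If $L>n/4$, take $p=1/2$ and use $W(0)$, which has
zero bias and cost $(9/4)^n\le e^{2\sqrt{nL}}$. This completes setting I.

When $d$ is known before the run, one can instead draw $g$ uniformly and choose
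$A,B$ to suit it. The product of the variables $Y/R_g(t,t+d)$ then has zero bias
and modulus one. This is the second round of the adaptive scheme in the main
text, and is the analogue for processes of the estimator of Ref.~\cite{LJS}.

\section{Beyond single-qubit operations}\label{app:blocks}

Prepare each qubit in a Bell state with its own ancilla, and call the pair a
\emph{site}. After the process, the density matrix of the sites in the Bell basis
is $\chi$ \cite{Altepeter}. On this space define $\mathsf X^d\ket a=\ket{a+d}$ and
$\mathsf Z^g\ket a=(-1)^{g\cdot a}\ket a$, with the ordinary dot product of
$\mathbb F_2^{2n}$. Let $D$ be the set of sites with $d_j\ne0$.

\emph{Graph measurements.}
We use measurements with random quadratic phases, of the kind studied in
Refs.~\cite{MD,Park,Zhang}. Given a graph $H$ on the sites, choose a uniformly
random symmetric binary matrix $Q$ whose $2\times2$ submatrix $Q_{ij}$ is zero unless
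$i=j$ or $ij$ is an edge. The unitaries $\mathsf X^d\mathsf Z^{Qd}$, $d\in G^n$, commute
because $Q$ is symmetric. They factorize over the connected components of $H$, so
one measurement in each component gives all their eigenvalues $\lambda_d$.

Let $H[D]$ consist of $D$ and its neighbours. The vector $Qd$ is uniform among the
labels supported on $H[D]$. Indeed, its components at neighbours outside $D$ are
uniform and depend on disjoint sets of edges. Given all the edge submatrices, the
terms $Q_{jj}d_j$ make the components in $D$ independent and uniform. Since
$\Tr(\chi\mathsf X^d\mathsf Z^g)=\sum_a(-1)^{g\cdot a}\chi_{a,a+d}$, it follows that
\begin{equation}\label{eq:graph}
(-1)^{t\cdot Qd}\lambda_d\text{ has modulus one and kernel }[u=0\text{ on }H[D]].
\end{equation}

\emph{A fixed partition.}
Independently for each block, measure in the Bell basis with probability $p$, and
otherwise make the graph measurement for the complete graph on the block. Let
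$W(x)$ be the product of the following block variables.
\begin{itemize}
\item On a block that meets $D$, use $0$ after a Bell measurement. Otherwise use
the variable (\ref{eq:graph}) of the block, divided by $1-p$.
\item On any other block, use $1-(1-x)/p$ if a Bell measurement returns a label
different from the restriction of $t$. Otherwise use $1$.
\end{itemize}
A block on which $u=0$ contributes a factor $1$ to the kernel. A block on which
$u\ne0$ contributes $0$ in the first case and $x$ in the second.

Suppose that at most $\nu$ blocks meet $D$. Then $|W(x)|\le(1-p)^{-\nu}$ for
$x\in[1-p,1]$. If $L\le\nu/4$, apply (\ref{eq:combine}) with $p=\sqrt{L/\nu}$. If
$L>\nu/4$, take $p=1/2$ and use $W(0)$, which has zero bias and modulus at most $2^\nu$.
In either case one distribution of configurations gives, for all such elements,
\begin{equation}\label{eq:fixed}
\text{bias }e^{-L}\text{ and cost }e^{O(\sqrt{\nu L})}.
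\end{equation}
Taking $\nu=M$ completes setting II.

\emph{Changing partitions.}
Now $M=n/b$ and $\Lambda=M^{1/3}L^{2/3}$. If $M/L$ is below any given absolute
constant, then $\sqrt{ML}=O(\Lambda)$, and a fixed partition into $\lceil M\rceil$ blocks
suffices. We may therefore assume that $M/L$ is large. Put $w=M^{2/3}L^{1/3}\le M$.
Elements with $|D|\le w$ are covered by (\ref{eq:fixed}) with single-site blocks,
since $\sqrt{wL}=\Lambda$. We construct a second distribution for $|D|>w$.

Add ancillary sites in the state $\ket0$ until the number of sites, $n_1$, is a
multiple of $b$ between $2n$ and $3n$. Extend $t$ and $d$ by zeros. Take a disjoint
union of $n_1/b$ complete graphs on $b$ vertices, and order its edges. Keep an
initial segment of the edges whose length is uniformly random; there are at most
$2n^2$ possible lengths, including zero. Assign the sites to the vertices by a
uniform permutation, and make the measurement for the resulting graph $H$. This
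configuration is allowed in setting III.

Let $R=H[D]\setminus D$, and let $n'=n_1-|D|\ge n$ be the number of sites outside $D$.
By symmetry, given $|R|=r$, the set $R$ is a uniform $r$-subset of these sites. Let
$R_*$ be the set that would be obtained by keeping all edges. A given site outside
$D$ belongs to $R_*$ with probability
\[
p_*\ge1-(1-|D|/n_1)^{b-1}\ge1-e^{-w/(6M)}\ge\frac{w}{12M}.
\]
Hence $\mu=\Ex|R_*|=p_*n'\ge bw/12\ge w/6$, which we may assume exceeds $1$. The
inequality $\mu\le\lfloor\mu\rfloor-1+n_1\Pr(|R_*|\ge\lfloor\mu\rfloor)$ shows that
$|R_*|\ge\lfloor\mu\rfloor$ with probability at least $1/n_1$. Adding one edge raises $|R|$
by at most one, so $|R|$ passes through every integer from $0$ to $|R_*|$.
Consequently
\[
P(r):=\Pr(|R|=r)\ge\frac1{6n^3}\qquad\text{for all integers }0\le r\le\mu .
\]

Put $p=w/(72M)\le p_*/6$. For $x\in[1-p,1]$ let $P_x(r)=\binom{n'}r(1-x)^rx^{n'-r}$,
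and define
\[
W(x)=[\,|R|\le\mu\,]\,\frac{P_x(|R|)}{P(|R|)}\,(-1)^{t\cdot Qd}\lambda_d .
\]
Its cost is $\sum_{r\le\mu}P_x(r)^2/P(r)\le6n^3$. By (\ref{eq:graph}), its kernel is
\[
[u=0\text{ on }D]\sum_{r\le\mu}P_x(r)\Pr(u=0\text{ on a uniform $r$-subset}).
\]
The same sum taken over all $r$ equals $x^{|u|}$, because it describes a set that
contains each site outside $D$ independently with probability $1-x$. The
distribution $P_x$ has mean at most $\mu/6$, so by the Chernoff bound the omitted
terms total at most $(e/6)^\mu\le2^{-\mu}$. The kernel of $W(x)$ is thus within
$2^{-w/6}$ of $[u=0\text{ on }D]\,x^{|u|}$.

Apply (\ref{eq:extra}), where now $k=\lceil2L/p\rceil=\lceil144\Lambda\rceil$. The variable
$\sum_i\alpha_iW(x_i)$ has cost $6n^3\,22^{2k}$ and bias at most $e^{-L}+22^k2^{-w/6}$. We
have $1\le L\le\Lambda$ and $w/\Lambda=(M/L)^{1/3}$. Once $M/L$ exceeds an absolute
constant, the bias is therefore at most $2e^{-L}=\delta$. This completes setting III
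and the proof of the theorem.

\emph{States.}
This appendix and Appendix~\ref{app:perf} apply to an $n$-qubit density matrix if
$G$ is replaced by $\mathbb F_2$. For single-qubit blocks the measurements are then
$X$, $Y$ and $Z$. The matrices $\chi^\pm$ of Appendix~\ref{app:lower} use two labels
per site, so they are also $n$-qubit density matrices. The lower bound uses only
the product form of the vectors $v$ and (\ref{eq:norm}), which hold for every fully
separable measurement. Parts (a) and (b) therefore hold for states.

\section{Observables with few outcomes}\label{app:few}

Consider a nonadaptive scheme without ancillas, with arbitrary inputs, in which
each run records one of at most $J$ outcomes. An observable on $l$ qubits has
$J\le2^l$. For $a\ne0$, the unitaries $(I\pm i\sigma_a)/\sqrt2$ have $4$-sparse process
matrices at elementwise distance $1$. We show that distinguishing all these pairs
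with probability $2/3$ requires $N\ge2^n/(48J)$.

The outcome probabilities $P^\pm$ of one run obey
\[
|P^+(\omega)-P^-(\omega)|\le2|\Tr(\sigma_a\rho\,\Pi_\omega)|,\qquad
P^+(\omega)+P^-(\omega)\ge\Tr(\rho\,\Pi_\omega).
\]
Completeness of the Pauli basis gives
\[
\sum_a|\Tr(\sigma_a\rho\,\Pi_\omega)|^2=2^n\Tr(\rho^2\Pi_\omega^2)\le2^n\Tr(\rho\,\Pi_\omega).
\]
The squared Hellinger distance $\sum_\omega(\sqrt{P^+}-\sqrt{P^-})^2$ is at most
$\sum_\omega(P^+-P^-)^2/(P^++P^-)$, and outcomes with $\Tr(\rho\,\Pi_\omega)=0$ contribute
nothing. Its average over $a\ne0$ is therefore at most
$4J2^n/(4^n-1)\le16J/(3\cdot2^n)$. This squared distance is subadditive over
independent runs and bounds the squared total variation distance from above.
Hence $1/9\le16NJ/(3\cdot2^n)$, as claimed.

\begin{thebibliography}{99}

\bibitem{Shabani} A. Shabani, R. L. Kosut, M. Mohseni, H. Rabitz, M. A. Broome,
M. P. Almeida, A. Fedrizzi, and A. G. White, Phys. Rev. Lett. \textbf{106}, 100401
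(2011); arXiv:0910.5498.

\bibitem{Kosut} R. L. Kosut, arXiv:0812.4323 (2008).

\bibitem{Rodionov} A. V. Rodionov \emph{et al.}, Phys. Rev. B \textbf{90}, 144504 (2014).

\bibitem{FGLE} S. T. Flammia, D. Gross, Y.-K. Liu, and J. Eisert, New J. Phys.
\textbf{14}, 095022 (2012).

\bibitem{Kliesch} M. Kliesch, R. Kueng, J. Eisert, and D. Gross, Quantum \textbf{3},
171 (2019).

\bibitem{PLS} T. Surawy-Stepney, J. Kahn, R. Kueng, and M. Guta, arXiv:2107.01060 (2021).

\bibitem{FO} S. T. Flammia and R. O'Donnell, Quantum \textbf{5}, 549 (2021).

\bibitem{Bendersky} A. Bendersky, F. Pastawski, and J. P. Paz, arXiv:0906.3002 (2009).

\bibitem{FL} S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. \textbf{106}, 230501 (2011).

\bibitem{LJS} S. Lee, L. Jiang, and K. Sharma, arXiv:2609.35648 (2026).

\bibitem{MD} J. Morris and B. Daki\'c, arXiv:1909.05880 (2019).

\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nature Physics \textbf{16}, 1050
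(2020).

\bibitem{Altepeter} J. B. Altepeter \emph{et al.}, Phys. Rev. Lett. \textbf{90}, 193601
(2003).

\bibitem{Arulandu} A. Arulandu, I. Diakonikolas, D. Kane, and J. Li, arXiv:2510.08472
(2025).

\bibitem{Goldar1} A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin,
arXiv:2604.26043 (2026).

\bibitem{Goldar2} A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin,
arXiv:2610.38922 (2026).

\bibitem{NS} N. Nisan and M. Szegedy, Comput. Complexity \textbf{4}, 301 (1994).

\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, in \emph{Proceedings of
FOCS} (1999), p. 358.

\bibitem{GY} D. M. Greenberger and A. Yasin, Phys. Lett. A \textbf{128}, 391 (1988).

\bibitem{DET} D. L. Donoho, M. Elad, and V. N. Temlyakov, IEEE Trans. Inf. Theory
\textbf{52}, 6 (2006).

\bibitem{MS} A. Moitra and M. Saks, in \emph{Proceedings of FOCS} (2013), p. 110.

\bibitem{DOS} A. De, R. O'Donnell, and R. A. Servedio, arXiv:1703.01474 (2017).

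\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, in \emph{Proceedings of COLT}
(2017); arXiv:1702.05574.

\bibitem{BEK} P. Borwein, T. Erd\'elyi, and G. K\'os, Proc. London Math. Soc.
\textbf{79}, 22 (1999).

\bibitem{Park} G. Park, Y. S. Teo, and H. Jeong, arXiv:2311.14622 (2023).

\bibitem{Zhang} Q. Zhang, Z. You, D. Qin, X. Li, J. Eisert, and Y. Zhou,
arXiv:2609.10408 (2026).

\end{thebibliography}

\end{document}
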